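\documentclass[10pt, reqno]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Rto}{\xrightarrow{\cR}}
\newcommand{\dto}{\xrightarrow{d}}

\begin{document}

\title[A classification of Skorohod topologies]
{A classification of Skorohod topologies, with an application to partial sums and maxima of linear processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all metrizable topologies on the space of $\RR^{d}$--valued c\`{a}dl\`{a}g functions on the real line in which two operations are continuous: linear combination, at pairs of functions without common jumps, and composition with nondecreasing time changes, at continuous strictly increasing ones. These topologies correspond bijectively to rules which specify how a jump may be approximated. For $d=1$ there is a continuum of them, all between $M_{2}$ and $J_{1}$, and Skorohod's four topologies are the only ones in which the maximum with a constant is also continuous. We decide which topologies of the class are Polish. In particular $J_{2}$ and $M_{2}$ are not, and the converse half of Prohorov's theorem fails for them. For linear processes with i.i.d.\ regularly varying innovations of index $\alpha \in (0,2)$, under standard centering and summability assumptions, we find all topologies of the class in which the partial sum processes converge.
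\end{abstract}

\maketitle

\section{Introduction}

Normalized partial sums of i.i.d.\ regularly varying random variables with index $\alpha \in (0,2)$ converge to a stable L\'{e}vy process in the $J_{1}$ topology, the strongest of the four topologies $J_{1}, J_{2}, M_{1}, M_{2}$ introduced by Skorohod~\cite{Sk56}. For dependent variables the choice of topology is a part of the problem. Consider a linear process
\begin{equation}\label{e:lin}
X_{i} = \sum_{j=0}^{\infty}\varphi_{j}Z_{i-j}, \qquad i \in \mathbb{Z},
\end{equation}
with such innovations $Z_{i}$, and put $\Phi_{s}=\varphi_{0}+\dots+\varphi_{s}$ and $\beta=\lim_{s}\Phi_{s}$. Avram and Taqqu~\cite{AvTa92} showed that $J_{1}$ convergence fails already for two nonzero coefficients, and obtained $M_{1}$ convergence for a class of nonnegative coefficients. They conjectured $M_{2}$ convergence under the condition
\begin{equation}\label{e:AT}
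\beta \neq 0 \qquad \text{and} \qquad 0 \leq \Phi_{s}/\beta \leq 1 \quad \text{for all } s \geq 0,
\end{equation}
and this was taken up by Basrak and Krizmani\'{c}~\cite{BaKr14}. Krizmani\'{c}~\cite{Kr18} extended their theorem to the joint process of partial sums and maxima, in the product topologies $M_{2}\times M_{2}$ and $M_{2}\times M_{1}$. Without (\ref{e:AT}), Balan et al.~\cite{BaJaLo16} use the nonmetrizable $S$ topology of Jakubowski~\cite{Ja97}, while Basrak et al.~\cite{BaPlSo18} work in a larger space of decorated functions.

These results lead to two questions. The first is whether Skorohod's list is complete. There might be other topologies, equally convenient, which give a sharper theorem under (\ref{e:AT}) or a theorem without it. The second is whether $J_{2}$ and $M_{2}$ are Polish, so that the usual equivalence of tightness and relative compactness applies to them. This is stated as an open problem by B\"{o}ttcher~\cite{Bo19}, Remark 4.1, and it arises as an obstacle in~\cite{Kr18}, Remark 3.3. We answer both questions.

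To make the first one precise, let $D^{d}=D(\RR,\RR^{d})$ be the space of c\`{a}dl\`{a}g functions from $\RR$ to $\RR^{d}$, and let $\Lambda$ be the set of nondecreasing right continuous maps of $\RR$ into $\RR$. We take the whole line as the time axis because a closed interval allows further conventions at its endpoints. Call a metrizable topology on $D^{d}$ \emph{admissible} if, whenever $x_{n}\to x$ and $y_{n}\to y$ in it, the following hold.
\begin{itemize}
\item[(A1)] If $x$ and $y$ have no common discontinuity, then $cx_{n}+c'y_{n}\to cx+c'y$ for all $c,c'\in\RR$.
\item[(A2)] If $\lambda_{n}\in\Lambda$ converge locally uniformly to a continuous strictly increasing function $\lambda\colon\RR\to\RR$, not necessarily onto, then $x_{n}\circ\lambda_{n}\to x\circ\lambda$.
\end{itemize}
These are the addition and random time change theorems on which the continuous mapping approach rests (see Whitt~\cite{Wh02}, Sections 12.7, 12.11 and 13.2). Nothing is assumed about evaluations, suprema, separability or the relation to uniform convergence.

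We show that every admissible topology is determined by the finite sequences of values through which it allows a single jump to be approximated, and we describe exactly the families of sequences that occur. For $d=1$ there is a continuum of admissible topologies, of which $J_{1}$ is the strongest and $M_{2}$ the weakest. If the map $x\mapsto x\vee 0$ is also required to be continuous, then precisely $J_{1}, J_{2}, M_{1}$ and $M_{2}$ remain. In this sense sums, maxima and time changes characterize Skorohod's topologies. Further, an admissible topology is Polish if and only if an approximated jump can neither return to its initial value after leaving it, nor leave its final value after reaching it. In all other cases, which include $J_{2}$ and $M_{2}$, some relatively compact families of laws are not tight, and no compactness criterion of Arzel\`{a}--Ascoli type exists.

The closest earlier work that we know of constructs topologies from a prescribed way of crossing a jump. Chevyrev and Friz~\cite{ChFr19} do so by means of path functions, and Freeman and Swart~\cite{FrSw23} treat $J_{1}$ and $M_{1}$ together by means of a betweenness relation. Our main concern is the converse, that every topology with properties (A1) and (A2) comes from a local rule. A comparison theorem of another kind is due to Jakubowski~\cite{Ja18}, who showed that $S$ is stronger than every linear topology weaker than a modification of $J_{1}$.

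In Section~\ref{S:rules} we define jump rules and construct their topologies. Section~\ref{S:class} contains the classification and Section~\ref{S:Polish} the criterion for being Polish. In Section~\ref{S:FLT} we return to linear processes and show, under the usual summability assumption, that (\ref{e:AT}) is necessary and sufficient for convergence in some admissible topology.

\section{Skorohod topologies and jump rules}\label{S:rules}

A \emph{word} is a finite sequence of points of $\RR^{d}$, called its letters. We write $(a,u,b)$ for the word obtained by placing the letter $a$ before the word $u$ and the letter $b$ after it, and call it a word from $a$ to $b$. The distance between two words of the same length is the largest distance between corresponding letters.

A \emph{jump rule} is a set $\cR$ of words, each with at least two letters, that has the following properties.
\begin{itemize}
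\item[(R1)] $\cR$ contains $(a,a,b,b)$ for all $a,b$, and is closed under deletion of letters other than the first and the last.
\item[(R2)] If two consecutive letters $a,b$ of a word in $\cR$ are replaced by a word in $\cR$ from $a$ to $b$, the result is in $\cR$.
\item[(R3)] $\cR$ is preserved by the maps $z\mapsto cz+v$, $c\in\RR$, $v\in\RR^{d}$, applied to all letters, and its words of any given length form a closed set.
\item[(R4)] Every word in $\cR$ from $a$ to $a$ is constant.
\end{itemize}
By (R1) and (R2), letters may also be repeated. There is a constant $C$ such that
\begin{equation}\label{e:C}
|z-a|\leq C|b-a| \qquad \text{whenever } (a,z,b)\in\cR,
\end{equation}
since otherwise (R3) would give $(0,z,0)\in\cR$ with $|z|=1$.

A word $u=(u_{1},\dots,u_{k})$ is a \emph{germ} of a sequence $(x_{n})$ in $D^{d}$ at time $t$ if, along some subsequence, there are $t_{n}^{1}\leq\dots\leq t_{n}^{k}$, all tending to $t$, such that $x_{n}(t_{n}^{i})\to u_{i}$ for each $i$. We write $x_{n}\Rto x$ if $(x_{n})$ is uniformly bounded on compact sets and
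$$ (x(t-),u,x(t))\in\cR \qquad \text{for every } t \text{ and every germ } u \text{ of } (x_{n}) \text{ at } t.$$
By (R4), this implies $x_{n}(t_{n})\to x(t)$ whenever $t_{n}\to t$ and $x$ is continuous at $t$. In particular limits are unique. A constant sequence converges to its value, by (R1) and (R2).

Among the words $(a+\theta_{i}(b-a))_{i=0}^{k}$ with $\theta_{0}=0$ and $\theta_{k}=1$, let
\begin{itemize}
\item $\cM_{2}$ consist of those with $\theta_{i}\in[0,1]$ for all $i$,
\item $\cM_{1}$ consist of those with $\theta_{0}\leq\theta_{1}\leq\dots\leq\theta_{k}$,
\item $\cJ_{2}$ consist of those with $\theta_{i}\in\{0,1\}$ for all $i$,
\end{itemize}
and let $\cJ_{1}=\cM_{1}\cap\cJ_{2}$. These are jump rules, and every jump rule contains $\cJ_{1}$. Their convergences are the four (strong) Skorohod convergences, understood as usual on all compact intervals whose endpoints are continuity points of the limit. For $J_{2}$ and $M_{2}$ this restates Hausdorff convergence of graphs and of completed graphs, and for $J_{1}$ and $M_{1}$ it restates Skorohod's three point criteria. See \cite{Bo19}, Section 2, \cite{Wh02}, Theorems 12.5.1 and 12.11.1, and Ethier and Kurtz~\cite{EtKu86}, Proposition 3.6.5, on which our definition is modelled. Imposing a rule on each coordinate gives a rule whose convergence is coordinatewise. Hence the weak $M_{1}$ and $M_{2}$ topologies and the topology $M_{2}\times M_{1}$ of \cite{Kr18} are covered as well.

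Put $e_{a,b}=a1_{(-\infty,0)}+b1_{[0,\infty)}$. A \emph{path of width $\delta$} of a word $w=(w_{0},\dots,w_{k})$ is a function equal to $w_{0}$ on $(-\infty,t_{1})$, to $w_{i}$ on $[t_{i},t_{i+1})$ for $0<i<k$, and to $w_{k}$ on $[t_{k},\infty)$, where $-\delta\leq t_{1}<\dots<t_{k}\leq\delta$. If $w$ is a word from $a$ to $b$ and $z_{n}$ are paths of $w$ with widths tending to zero, then
\begin{equation}\label{e:recover}
z_{n}\Rto e_{a,b} \quad \text{if and only if} \quad w\in\cR,
\end{equation}
because the germs of $(z_{n})$ at $0$ are the words obtained from $w$ by deleting and repeating letters.

The next lemma provides the topologies. Sets of ordered tuples of graph points, similar to those in its proof, are used in~\cite{FrSw23}.

\begin{lem}\label{l:metr}
For every jump rule $\cR$ there is a unique metrizable topology $\tau_{\cR}$ on $D^{d}$ in which $x_{n}\to x$ if and only if $x_{n}\Rto x$. It is separable and admissible.
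\end{lem}

\begin{proof}
Let $G_{k}(x)$ be the set of points $(t_{1},u_{1},\dots,t_{k},u_{k})$ with $t_{1}\leq\dots\leq t_{k}$ such that, for every $t$, the word $u$ formed by the letters $u_{i}$ with $t_{i}=t$ satisfies $(x(t-),u,x(t))\in\cR$. Let $S_{k}(x)\subseteq G_{k}(x)$ consist of the points with $u_{i}=x(t_{i})$ for all $i$.

We claim that if $x_{n}\Rto x$, then every limit point of a sequence $\pi_{n}\in G_{k}(x_{n})$ lies in $G_{k}(x)$. It suffices to consider the case in which all the times in $\pi_{n}$ tend to the same $t$. Pass to a subsequence along which the ties among these times do not change, and denote the distinct times by $r_{n}^{1}<\dots<r_{n}^{l}$. We may assume that $x_{n}(r_{n}^{i}-)\to a_{i}$ and $x_{n}(r_{n}^{i})\to b_{i}$. Then $(a_{1},b_{1},\dots,a_{l},b_{l})$ is a germ at $t$. By (R3), the limit $u^{i}$ of the word attached to $r_{n}^{i}$ satisfies $(a_{i},u^{i},b_{i})\in\cR$. Now (R2) and (R1) give $(x(t-),u^{1},\dots,u^{l},x(t))\in\cR$, as claimed. Taking a constant sequence, we see that $G_{k}(x)$ is closed.

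Let $\tau_{\cR}$ be generated by the countably many sets $\{x: G_{k}(x)\cap K=\emptyset\}$, where either $K$ is a compact box with rational vertices, or $k=1$ and $K=[-m,m]\times\{z:|z|\geq m'\}$ with $m,m'\in\NN$. By the claim and (\ref{e:C}), $x_{n}\Rto x$ implies convergence in $\tau_{\cR}$. Conversely, let $x_{n}\to x$ in $\tau_{\cR}$. The sets of the second kind give uniform boundedness on compact sets. A forbidden germ would give a point outside $G_{k}(x)$, and a box around it which is disjoint from $G_{k}(x)$ but meets $S_{k}(x_{n})$ for infinitely many $n$. Hence $x_{n}\Rto x$. As limits of sequences are unique, the second countable topology $\tau_{\cR}$ is Hausdorff.

To prove regularity fix $x$. Let $F_{j}$ be the set of $y$ such that, for all $k\leq j$, every point of $S_{k}(y)$ with times in $(-j,j)$ is at distance at most $1/j$ from $G_{k}(x)$. By right continuity it is enough to test continuity points of $y$, so $F_{j}$ is closed. By the claim, every sequence converging to $x$ is eventually in $F_{j}$, so $F_{j}$ is a neighbourhood of $x$. Finally, if $y_{j}\in F_{j}$ for all $j$, then $y_{j}\Rto x$, since the sets $G_{k}(x)$ are closed and $G_{1}(x)$ is bounded over compact time intervals. Thus the sets $F_{j}$ form a base of closed neighbourhoods of $x$. By Urysohn's theorem $\tau_{\cR}$ is separable and metrizable. It is unique because a metrizable topology is determined by its convergent sequences.

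It remains to check admissibility. In (A1), at any time $t$ one of the limits, say $y$, is continuous. Every germ of $(cx_{n}+c'y_{n})$ at $t$ then has the form $cu+c'y(t)$ for a germ $u$ of $(x_{n})$, and (R3) applies. In (A2), a germ of $(x_{n}\circ\lambda_{n})$ at $t$ is a germ of $(x_{n})$ at $\lambda(t)$, and $(x\circ\lambda)(t-)=x(\lambda(t)-)$.
\end{proof}

\section{Classification theorem}\label{S:class}

\begin{thm}\label{t:class}
The map $\cR\mapsto\tau_{\cR}$ is a bijection from the jump rules in $\RR^{d}$ onto the admissible topologies on $D^{d}$. Moreover, $\cR\subseteq\cR'$ if and only if $\tau_{\cR'}\subseteq\tau_{\cR}$.
\end{thm}

\begin{thm}\label{t:four}
Let $d=1$.
\begin{itemize}
\item[(i)] Every admissible topology $\tau$ satisfies $M_{2}\subseteq\tau\subseteq J_{1}$. Unless it is $J_{1}$ or $J_{2}$, it satisfies $M_{2}\subseteq\tau\subseteq M_{1}$. There is a continuum of admissible topologies.
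\item[(ii)] The map $x\mapsto x\vee0$ is continuous in an admissible topology if and only if that topology is $J_{1}$, $J_{2}$, $M_{1}$ or $M_{2}$.
\end{itemize}
\end{thm}

The proof of Theorem~\ref{t:class} rests on three lemmas. In them $\tau$ is an admissible topology, $\rho$ is a metric for it, and an unqualified arrow between functions denotes convergence in $\tau$.

Two observations will be used repeatedly. The first is the diagonal principle: if $z_{n,k}\to z_{k}$ as $n\to\infty$ for each $k$, and $z_{k}\to z$, then $z_{n,k_{n}}\to z$ whenever $k_{n}\to\infty$ slowly enough. The second concerns the time changes
$$ \nu_{k}(s)=\bigl((\lfloor ks\rfloor/k)\vee(-k)\bigr)\wedge k.$$
By (A2), $x\circ\nu_{k}\to x$ for every $x$. Given a sequence $(x_{n})$, we can therefore choose $k_{n}\geq n$ with $\rho(x_{n},x_{n}\circ\nu_{k_{n}})\to0$. The new sequence inherits locally uniform convergence to zero, as well as convergence with respect to any jump rule. So in deducing $\tau$--convergence from either of these, we may assume that the $x_{n}$ are step functions with finitely many jumps. We also put $\kappa_{k}(s)=k^{-1}\arctan s$.

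\begin{lem}\label{l:unif}
We have $y_{n}\to0$ if and only if $y_{n}$ tends to $0$ locally uniformly. Consequently, if $x_{n}\to x$ and $x_{n}'-x_{n}$ tends to $0$ locally uniformly, then $x_{n}'\to x$.
\end{lem}

\begin{proof}
Assume first that $y_{n}$ tends to $0$ locally uniformly. By (A1) and the observation above, we may take $y_{n}=f_{n}v$ with $v\in\RR^{d}$ fixed and $f_{n}$ a real step function. Choose a finite partition $\mathcal{P}_{n}$ of $\RR$ into intervals of the form $[r,s)\cap\RR$ on which $f_{n}$ is constant, such that those meeting $[-n,n]$ have length at most $1/n$. Denote the value of $f_{n}$ on $I\in\mathcal{P}_{n}$ by $f_{n}(I)$.

Let $O_{n}$ be the set of continuous real functions $g$ whose oscillation on each $I\in\mathcal{P}_{n}$ exceeds $|f_{n}(I)|$. It is open for locally uniform convergence. If we add to any continuous $g$ a sufficiently narrow tent of height $|f_{n}(I)|+1/n$ inside each $I$, we get $g_{n}\in O_{n}$ with $|g_{n}-g|\leq|f_{n}|+1/n$. Hence $\bigcup_{n\geq m}O_{n}$ is dense for every $m$, and by Baire's theorem some $g$ belongs to $O_{n}$ for infinitely many $n$.

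For such $n$ the intermediate value theorem gives $s_{I},t_{I}\in I$ with $g(s_{I})-g(t_{I})=f_{n}(I)$. Put $\lambda_{n}=s_{I}$ and $\mu_{n}=t_{I}$ on $I$. These functions are in $\Lambda$ and tend to the identity, so by (A2) and (A1),
$$ y_{n}=(gv)\circ\lambda_{n}-(gv)\circ\mu_{n}\to0$$
along a subsequence. The argument applies to every subsequence, and hence $y_{n}\to0$. The last statement of the lemma now follows from (A1).

We prove the converse in three steps.

\emph{Step 1. If constant functions $v_{n}$ tend to $0$ in $\tau$, then $|v_{n}|\to0$.} By the first part and uniqueness of limits, $(v_{n})$ has no nonzero limit point in $\RR^{d}$. So we need only exclude that $|v_{n}|\to\infty$ while $v_{n}/|v_{n}|$ tends to a unit vector $v$. Let $\epsilon>0$. By (A1) there is $\eta>0$ such that $\rho(y-y',0)<\epsilon$ whenever $\rho(y,0)\leq\eta$ and $\rho(y',0)\leq\eta$. The sets
$$\{c\in\RR:\rho(cv_{n},0)\leq\eta \text{ for all } n\geq m\},\qquad m\in\NN,$$
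are closed by the first part and cover $\RR$ by (A1). Thus one of them contains an interval. For large $n$ the number $1/|v_{n}|$ is a difference of two points of this interval, so $\rho(v_{n}/|v_{n}|,0)<\epsilon$. This gives $\rho(v,0)\leq\epsilon$ for every $\epsilon$, which is impossible.

\emph{Step 2. If $y_{n}\to0$ and $s_{n},t_{n}\to0$, then $v_{n}:=y_{n}(t_{n})-y_{n}(s_{n})$ tends to $0$.} Take $\delta_{n}\to0$ with $\delta_{n}>|s_{n}|\vee|t_{n}|$. Let $\lambda_{n}$ and $\mu_{n}$ be equal to $t_{n}$ and $s_{n}$, respectively, on $[-\delta_{n},\delta_{n})$, and to the identity elsewhere. Then
$$ v_{n}1_{[-\delta_{n},\delta_{n})}=y_{n}\circ\lambda_{n}-y_{n}\circ\mu_{n}\to0.$$
Translating and adding, we obtain for each $k$
$$ z_{n,k}:=v_{n}\sum_{|j|\leq k^{2}}1_{[j/k-\delta_{n},\,j/k+\delta_{n})}\to0.$$
Let $k_{n}\to\infty$ so slowly that $z_{n,k_{n}}\to0$ and $k_{n}\delta_{n}\to0$. By (A2), $z_{n,k_{n}}\circ\nu_{k_{n}}\to0$. For large $n$ this function is the constant $v_{n}$, and Step 1 applies.

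\emph{Step 3.} Let $y_{n}\to0$ and $t_{n}\to0$. By (A2) and the diagonal principle, $y_{n}\circ\kappa_{k_{n}}\to0$ for some $k_{n}\to\infty$. By Step 2, $y_{n}\circ\kappa_{k_{n}}-y_{n}(t_{n})$ tends to $0$ uniformly. Hence the constants $y_{n}(t_{n})$ tend to $0$ in $\tau$, and by Step 1 in $\RR^{d}$. After a translation, the same holds for every convergent sequence $(t_{n})$, and along every subsequence. This is locally uniform convergence.
\end{proof}

Let $\cR_{\tau}$ be the set of words $w$, from $a$ to $b$ say, such that some sequence of paths of $w$ with widths tending to zero converges to $e_{a,b}$. We shall need the following fact, in which the lengths of the words need not be bounded:
\begin{equation}\label{e:paths}
\begin{array}{c}
\text{if } w^{n}\in\cR_{\tau} \text{ are words from } a \text{ to } b \text{ and } z_{n} \text{ is a path of } w^{n}\\
\text{of width } \delta_{n}, \text{ where } 0<\delta_{n}\to0, \text{ then } z_{n}\to e_{a,b}.
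\end{array}
\end{equation}
Indeed, $w^{n}$ has a path $z_{n}'$ of width $\delta_{n}$ with $\rho(z_{n}',e_{a,b})<1/n$. We have $z_{n}=z_{n}'\circ\lambda_{n}$ for an increasing homeomorphism $\lambda_{n}$ equal to the identity outside $[-2\delta_{n},2\delta_{n}]$, so (A2) applies.

\begin{lem}\label{l:germ}
If $x_{n}\to x$, then $(x_{n})$ is uniformly bounded on compact sets, and every germ $u$ of $(x_{n})$ at any time $t$ satisfies $(x(t-),u,x(t))\in\cR_{\tau}$.
\end{lem}

\begin{proof}
We have $x_{n}/k\to x/k$ for each $k$, and $x/k\to0$ by Lemma~\ref{l:unif}. So whenever $k_{n}\to\infty$ slowly enough, $x_{n}/k_{n}$ tends to $0$ in $\tau$, and hence locally uniformly. Applied to subsequences, this proves boundedness.

For the second assertion assume $t=0$, put $a=x(0-)$ and $b=x(0)$, and pass to a subsequence along which $u=(u_{1},\dots,u_{l})$ is realized at times $t_{n}^{1}\leq\dots\leq t_{n}^{l}$. The functions $x\circ\kappa_{k}$ tend uniformly to $e_{a,b}$. We may therefore choose $k_{n}\to\infty$ so slowly that
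$$ y_{n}:=x_{n}\circ\kappa_{k_{n}}\to e_{a,b} \qquad\text{and}\qquad k_{n}t_{n}^{i}\to0 \quad \text{for all } i.$$
The times $s_{n}^{i}=\tan(k_{n}t_{n}^{i})$ tend to $0$, and $y_{n}(s_{n}^{i})\to u_{i}$.

Now (A2) with $\lambda(s)=e^{s}$ gives $y_{n}\circ\lambda-b\to0$. By Lemma~\ref{l:unif}, $y_{n}$ tends to $b$ uniformly on compact subsets of $(0,\infty)$. Using $\lambda(s)=-e^{-s}$ we see that it tends to $a$ uniformly on compact subsets of $(-\infty,0)$. Hence there are $\delta_{n}\to0$, with $\delta_{n}>\max_{i}|s_{n}^{i}|$, such that
$$\sup\{|y_{n}(s)-e_{a,b}(s)|:\delta_{n}\leq|s|\leq1/\delta_{n}\}\to0.$$
Divide $[-\delta_{n},\delta_{n})$ into $l$ equal half-open intervals. Let $\lambda_{n}$ equal $s_{n}^{i}$ on the $i$th of them, and the identity elsewhere. Then $y_{n}\circ\lambda_{n}\to e_{a,b}$. These functions differ from paths of $(a,u,b)$ of width $\delta_{n}$ by functions tending to $0$ locally uniformly. By Lemma~\ref{l:unif}, $(a,u,b)\in\cR_{\tau}$.
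\end{proof}

\begin{lem}\label{l:rule}
The set $\cR_{\tau}$ is a jump rule.
\end{lem}

\begin{proof}
The function $e_{a,b}$ is a path of $(a,a,b,b)$ of every width. If letters are deleted from a word in $\cR_{\tau}$, the remaining ones form a germ of its paths, so (R1) follows from Lemma~\ref{l:germ}. Property (R4) follows from Lemma~\ref{l:unif}, and the invariance in (R3) from (A1).

To prove closedness, let $(a_{n},u^{n},b_{n})\in\cR_{\tau}$ converge to $(a,u,b)$. Choose a path $z_{n}$ of the $n$th word, of width $1/n$, with $\rho(z_{n},e_{a_{n},b_{n}})<1/n$. By Lemma~\ref{l:unif}, $z_{n}\to e_{a,b}$. Since $u$ is a germ of $(z_{n})$ at $0$, Lemma~\ref{l:germ} gives $(a,u,b)\in\cR_{\tau}$.

For (R2), let $w\in\cR_{\tau}$ have consecutive letters $a,b$. Let $w'\in\cR_{\tau}$ be a word from $a$ to $b$, and let $w''$ be the result of the replacement. Take a path $z$ of $w$ of width $\delta$, and let $t$ be the time at which it passes between the two letters. The function $z-e_{a,b}(\,\cdot-t)$ is continuous at $t$. If $z_{m}'$ are paths of $w'$ with widths tending to zero, then (\ref{e:paths}), (A1) and (A2) give
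$$ z-e_{a,b}(\,\cdot-t)+z_{m}'(\,\cdot-t)\to z.$$
For large $m$ the left side is a path of $w''$ of width $2\delta$. Thus every path of $w$ of width $\delta$ is a limit of such paths, and $w''\in\cR_{\tau}$.
\end{proof}

Germs only record words of fixed length, whereas $x_{n}$ may oscillate more and more often near a jump. We overcome this with Higman's lemma~\cite{Hi52}: \emph{every infinite sequence of words over a finite alphabet has an infinite subsequence in which each word is obtained from the next by deleting zero or more letters.}

\begin{proof} ({\it Theorem~\ref{t:class}})
By Lemma~\ref{l:metr} each $\tau_{\cR}$ is admissible. Injectivity and the statement on inclusions follow from the definition of convergence and (\ref{e:recover}). Now let $\tau$ be admissible and put $\cR=\cR_{\tau}$. By Lemmas~\ref{l:germ} and~\ref{l:rule}, it remains to show that $x_{n}\Rto x$ implies $x_{n}\to x$. We may assume that the $x_{n}$ are step functions.

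Fix $k\in\NN$. Let $t_{1},\dots,t_{m}$ be the points of $[-k,k]$ at which $x$ has a jump of norm greater than $1/k$, and put $a_{j}=x(t_{j}-)$, $b_{j}=x(t_{j})$. If $K$ is a compact subset of $[-k,k]$ containing none of these points, then (\ref{e:C}) gives $\limsup_{n}\sup_{K}|x_{n}-x|\leq(C+1)/k$. Hence there are $\delta_{n}\to0$ such that, with $B_{j,n}=[t_{j}-\delta_{n},t_{j}+\delta_{n})$,
\begin{equation}\label{e:outside}
\limsup_{n\to\infty}\ \sup\Bigl\{|x_{n}(s)-x(s)|: s\in[-k,k]\setminus\bigcup_{j}B_{j,n}\Bigr\}\leq\frac{C+1}{k}.
\end{equation}

Fix $j$, and let $v^{n}$ be the word of successive values of $x_{n}$ on $B_{j,n}$. We claim that there are words $u^{n}$, of the same length as $v^{n}$, such that $(a_{j},u^{n},b_{j})\in\cR$ and the distance between $u^{n}$ and $v^{n}$ tends to zero. Suppose not. Then for some $\epsilon>0$ and infinitely many $n$, every such word is at distance greater than $\epsilon$ from $v^{n}$. We consider only these $n$.

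All letters of the words $v^{n}$ lie in one bounded set. Partition it into finitely many cells of diameter at most $\epsilon$, and replace each letter by its cell. By Higman's lemma there is an index $n_{0}$ such that, for infinitely many $n$, deletion of letters turns $v^{n}$ into a word within distance $\epsilon$ of $v^{n_{0}}$. These shortened words have a fixed length, so they have a limit point $u$. It is a germ of $(x_{n})$ at $t_{j}$, whence $(a_{j},u,b_{j})\in\cR$. But $u$ is within $\epsilon$ of $v^{n_{0}}$. This contradiction proves the claim.

Let $p_{j,n}$ equal $a_{j}$ to the left of $B_{j,n}$ and $b_{j}$ to the right of it. On $B_{j,n}$ let it be obtained from $x_{n}$ by replacing the values $v^{n}$ with $u^{n}$. By (\ref{e:paths}), $p_{j,n}\to p_{j}:=e_{a_{j},b_{j}}(\,\cdot-t_{j})$. No two of the functions $x-\sum_{j}p_{j},\,p_{1},\dots,p_{m}$ have a common discontinuity, so by (A1)
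$$ y_{n,k}:=x+\sum_{j=1}^{m}(p_{j,n}-p_{j})\to x \qquad\text{as } n\to\infty.$$
Outside the intervals $B_{j,n}$ we have $y_{n,k}=x$. On $B_{j,n}$, for large $n$, we have $y_{n,k}-x_{n}=(x-p_{j})+(p_{j,n}-x_{n})$, and both terms tend to zero uniformly there. Therefore (\ref{e:outside}) yields
$$\limsup_{n\to\infty}\ \sup_{[-k,k]}|y_{n,k}-x_{n}|\leq(C+1)/k.$$
If $k_{n}\to\infty$ slowly enough, then $y_{n,k_{n}}\to x$ and $y_{n,k_{n}}-x_{n}$ tends to $0$ locally uniformly. By Lemma~\ref{l:unif}, $x_{n}\to x$.
\end{proof}

\begin{proof} ({\it Theorem~\ref{t:four}})
(i) By (R3) and (R4), a jump rule $\cR$ in $\RR$ is determined by its words from $0$ to $1$. Let $(0,\theta,1)\in\cR$. Repeated replacement in the first step gives $(0,\theta^{j},1)\in\cR$ for all $j$, and repeated replacement in the last step gives $(0,1-(1-\theta)^{j},1)\in\cR$. By (\ref{e:C}), $0\leq\theta\leq1$. Thus $\cJ_{1}\subseteq\cR\subseteq\cM_{2}$. Consider two conditions:
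\begin{itemize}
\item[(a)] $(0,\theta,1)\in\cR$ for some $\theta\in(0,1)$;
\item[(b)] $(0,1,0,1)\in\cR$.
\end{itemize}
Under (a), repeated replacement in all steps produces increasing words with arbitrarily small steps. By deletion, repetition and closedness, $\cM_{1}\subseteq\cR$. If (a) fails, then $\cR\subseteq\cJ_{2}$. Under (b), replacement produces all alternating words $(0,1,\dots,0,1)$, so $\cJ_{2}\subseteq\cR$. Hence $\cR=\cJ_{1}$ if neither condition holds, and $\cR=\cJ_{2}$ if only (b) holds. If both hold, we can insert arbitrary letters from $[0,1]$ into the steps of an alternating word and then delete its original interior letters. So in that case $\cR=\cM_{2}$.

This proves the first two assertions. There are at most continuum many rules, since a rule is a sequence of closed sets. For $1\leq K<\infty$ let $\cR_{K}$ consist of the words $(a+\theta_{i}(b-a))_{i}$ in $\cM_{2}$ for which every pair $(p,q)=(\theta_{i},\theta_{j})$ with $i<j$ satisfies
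\begin{equation}\label{e:cross}
p(1-q)\leq Kq(1-p).
\end{equation}
This bounds backward moves in the Hilbert metric of the segment. The sets $\cR_{K}$ are distinct and clearly satisfy (R1), (R3) and (R4).

To check (R2), note that (\ref{e:cross}) holds for $p=q$ and persists when $p$ is decreased or $q$ is increased. Letters inserted between $\theta_{i}$ and $\theta_{i+1}$ have values between these two numbers. This settles all pairs containing an old letter, and also pairs of inserted letters when $\theta_{i}\geq\theta_{i+1}$. If $\theta_{i}<\theta_{i+1}$, the increasing affine map $h$ of $[0,1]$ onto $[\theta_{i},\theta_{i+1}]$ preserves (\ref{e:cross}), because for $0<q<p<1$
$$\frac{h(p)}{h(q)}\leq\frac{p}{q}\qquad\text{and}\qquad\frac{1-h(q)}{1-h(p)}\leq\frac{1-q}{1-p}.$$
So each $\cR_{K}$ is a jump rule.

(ii) The four classical rules are preserved by the map $z\mapsto z\vee0$, which gives one implication. Conversely, let $x\mapsto x\vee0$ be continuous in $\tau_{\cR}$. If $\cR\subseteq\cM_{1}$, then $\cR$ is $\cJ_{1}$ or $\cM_{1}$ by the above. Otherwise $(0,p,q,1)\in\cR$ for some $0\leq q<p\leq1$. By (A1) the map $x\mapsto(x\vee q)\wedge p$ is continuous. It sends paths of $(0,p,q,1)$ to paths of $(q,p,q,p)$, and $e_{0,1}$ to $e_{q,p}$. By (\ref{e:recover}) and (R3) condition (b) holds, so $\cR$ is $\cJ_{2}$ or $\cM_{2}$.
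\end{proof}

\begin{rem}\label{r:matrix}
Let $d\geq2$, and suppose that $x\mapsto Ax$ is continuous in $\tau_{\cR}$ for every $d\times d$ matrix $A$. By (\ref{e:recover}), $\cR$ is preserved by all affine maps. Taking $A$ with kernel spanned by $b-a$, we see from (R4) that the letters of a word in $\cR$ from $a$ to $b \neq a$ lie on the line through $a$ and $b$. The proof of Theorem~\ref{t:four}(i) then applies without change. In particular $\tau_{\cR}$ contains the strong $M_{2}$ topology.
\end{rem}

\section{Polish topologies}\label{S:Polish}

A \emph{return} is a word $(a,z,a,b)$ with $z\neq a$, or a word $(a,b,z,b)$ with $z\neq b$. The rules $\cJ_{1}$, $\cM_{1}$ and $\cR_{K}$ contain no returns, while $\cJ_{2}$ and $\cM_{2}$ do.

\begin{thm}\label{t:Polish}
For a jump rule $\cR$ the following are equivalent.
\begin{itemize}
\item[(i)] $\cR$ contains no return.
\item[(ii)] The space $(D^{d},\tau_{\cR})$ is Polish.
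\item[(iii)] Every weakly relatively compact family of Borel probability measures on $(D^{d},\tau_{\cR})$ is tight.
\item[(iv)] There are functions $\omega_{j,m}\colon D^{d}\to[0,\infty]$, $j,m\in\NN$, such that a set $A$ is relatively compact in $\tau_{\cR}$ if and only if $\lim_{m\to\infty}\sup_{x\in A}\omega_{j,m}(x)=0$ for every $j$.
\end{itemize}
\end{thm}

Condition (iv) covers the usual criteria in terms of boundedness and a modulus of oscillation. Skorohod's own moduli for $J_{2}$ and $M_{2}$ are known not to give necessary conditions for compactness (see~\cite{Bo19}, Remark 4.2). The theorem shows that no other choice of moduli can characterize it.

In the proof we use three known results. By Preiss~\cite{Pr73}, the space $\mathbb{Q}$ of rational numbers carries a weakly compact family of probability measures which is not tight. By Christensen~\cite{Ch74}, Theorem 3.3, a separable metrizable space is Polish if it has compact subsets $K_{\sigma}$, $\sigma\in\NN^{\NN}$, increasing in $\sigma$ for the coordinatewise order, such that every compact set lies in one of them.

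The third result concerns the strong Choquet game. In round $n$ the first player chooses a point $x_{n}$ and an open set $O_{n}\ni x_{n}$, contained in the previous choice of the opponent. The second player answers with an open set $N_{n}$ such that $x_{n}\in N_{n}\subseteq O_{n}$. A separable metrizable space is Polish if the second player has a strategy ensuring $\bigcap_{n}N_{n}\neq\emptyset$ (see Kechris~\cite{Ke95}, Theorem 8.18).

\begin{proof} ({\it Theorem~\ref{t:Polish}})
Statement (ii) implies (iii) by Prohorov's theorem. It implies (iv) if we let $\omega_{j,m}(x)$ be the distance, in a complete metric, from $x$ to the first $m$ points of a dense sequence. If (iv) holds, then for $\sigma\in\NN^{\NN\times\NN}$ let $K_{\sigma}$ be the closure of
$$\{x:\omega_{j,m}(x)\leq1/l \text{ for all } j,l \text{ and all } m\geq\sigma(j,l)\}.$$
These sets satisfy the assumptions of Christensen's theorem, and (ii) follows.

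\emph{(iii) implies (i).} Suppose $(a,z,a,b)\in\cR$ with $z\neq a$. Replacement in the last step gives $(a,z,a,\dots,z,a,b)\in\cR$, with any number of alternations. For $S\subseteq\NN=\{1,2,\dots\}$ put
\begin{equation}\label{e:xS}
x_{S}=e_{a,b}+(z-a)\sum_{j\in S}1_{[-2^{-2j},\,-2^{-2j-1})}.
\end{equation}
This function is c\`{a}dl\`{a}g exactly when $S$ is finite. If finite sets $S_{n}$ converge in $\{0,1\}^{\NN}$ to a finite set $S$, then $x_{S_{n}}\Rto x_{S}$. Indeed, the functions eventually agree outside any neighbourhood of $0$, and all germs at $0$ are allowed.

Conversely, suppose $x_{S_{n}}\Rto y$, and let $S$ be any limit point of $(S_{n})$ in $\{0,1\}^{\NN}$. Then $y=x_{S}$ at all continuity points of $y$. Since $y(0-)$ exists, $S$ is finite, and $y=x_{S}$. Thus $\{x_{S}:S\text{ finite}\}$ is closed and homeomorphic to the subspace of finite sets in $\{0,1\}^{\NN}$. That subspace is countable and has no isolated points, so it is homeomorphic to $\mathbb{Q}$. The family of Preiss, transferred to this closed subset of $D^{d}$, contradicts (iii). A return $(a,b,z,b)$ is treated in the same way, with the intervals placed to the right of $0$.

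\emph{(i) implies (ii).} We describe a strategy for the second player. Given $x_{n}$ and a time $t$, there are $r<t<s$ with $s-r<1/n$ and a neighbourhood $N$ of $x_{n}$ such that every $y\in N$ satisfies
\begin{equation}\label{e:game1}
|y(r)-x_{n}(r)|<1/n,\qquad|y(s)-x_{n}(s)|<1/n,
\end{equation}
and, for all $k\leq n$ and $r\leq t_{1}\leq\dots\leq t_{k}\leq s$,
\begin{equation}\label{e:game2}
(x_{n}(r),y(t_{1}),\dots,y(t_{k}),x_{n}(s)) \text{ is within } 1/n \text{ of a word in } \cR.
\end{equation}
To see this, take continuity points $r_{l}\uparrow t$ and $s_{l}\downarrow t$ of $x_{n}$. If for every $l$ property (\ref{e:game2}) failed on $[r_{l},s_{l}]$ for some $y_{l}$ at distance less than $1/l$ from $x_{n}$, the sequence $(y_{l})$ would have a forbidden germ at $t$. Then (\ref{e:game1}) is achieved by shrinking $N$. The second player covers $[-n,n]$ by finitely many such intervals $(r,s)$, and chooses $N_{n}$ inside all the corresponding neighbourhoods and with $\overline{N_{n}}\subseteq O_{n}$.

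Since $x_{m}\in N_{n}$ for $m\geq n$, (\ref{e:game2}) and (\ref{e:C}) show that $(x_{m})$ is uniformly bounded on compact sets. Fix $t$. For $n\geq|t|$ choose an interval $(r_{n},s_{n})\ni t$ from round $n$, and put $a^{n}=x_{n}(r_{n})$, $b^{n}=x_{n}(s_{n})$. Let $(a,b)$ and $(a',b')$ be limit points of $(a^{n},b^{n})$. For fixed $n\geq2$ and large $m$, the word $(a^{n},a^{m},b^{m},b^{n})$ is within $1/n$ of $\cR$ by (\ref{e:game2}). Hence both $(a,a',b',b)$ and $(a',a,b,b')$ lie in $\cR$, and by (R2)
$$(a,a',a,b,b',b)\in\cR.$$
As there are no returns, $a'=a$ and $b'=b$. So $(a^{n},b^{n})$ has a limit $(a(t),b(t))$. By (\ref{e:game2}) again,
\begin{equation}\label{e:game3}
(a(t),u,b(t))\in\cR\qquad\text{for every germ } u \text{ of } (x_{m}) \text{ at } t.
\end{equation}

We show that the locally bounded function $b(\,\cdot\,)$ is c\`{a}dl\`{a}g, with left limits $a(\,\cdot\,)$. Let $t_{l}<t$, $t_{l}\to t$ and $b(t_{l})\to z$. Fix a large $n$, then $l$ with $t_{l}>r_{n}$, and then $n'$ with $r_{n'}>t_{l}$. By definition, $b(t_{l})=\lim_{m}x_{m}(s_{m}')$ for some $s_{m}'\to t_{l}$. For large $m$ the word
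$$(a^{n},\,x_{m}(s_{m}'),\,x_{m}(r_{n'}),\,b^{n})$$
is within $1/n$ of $\cR$ by (\ref{e:game2}), and its third letter is within $1/n'$ of $a^{n'}$ by (\ref{e:game1}). Letting $m$, $n'$, $l$ and $n$ tend to infinity in this order, we get $(a(t),z,a(t),b(t))\in\cR$. Hence $z=a(t)$. If instead $t_{l}>t$, the same argument with $s_{n'}$ in place of $r_{n'}$ gives $(a(t),b(t),z,b(t))\in\cR$, and hence $z=b(t)$.

Thus $x:=b(\,\cdot\,)$ belongs to $D^{d}$, and (\ref{e:game3}) says that $x_{m}\Rto x$. Therefore $x\in\overline{N_{n+1}}\subseteq N_{n}$ for every $n$, and the strategy wins.
\end{proof}

The question in~\cite{Bo19} and~\cite{Kr18} was asked for the interval $[0,1]$.

\begin{cor}\label{c:unit}
None of the $J_{2}$, strong $M_{2}$ and weak $M_{2}$ topologies on $D([0,1],\RR^{d})$ is Polish, nor is the topology $M_{2}\times M_{1}$ on $D([0,1],\RR^{2})$. Statements (iii) and (iv) of Theorem~\ref{t:Polish} fail for each of them.
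\end{cor}

\begin{proof}
Each of the corresponding rules contains $(0,v,0,v)$, where $v$ is the first coordinate vector. Take $a=0$ and $z=b=v$ in (\ref{e:xS}). The functions $x_{S}(\,\cdot-1/2)$ are equal to $0$ on $[0,1/4)$ and to $v$ on $[1/2,1]$, so the endpoints play no role. As above, those with $S$ finite form a closed copy of $\mathbb{Q}$. This excludes (ii) and (iii), and (iv) would imply (ii) by Christensen's theorem.
\end{proof}

\begin{rem}\label{r:LeCam}
Every admissible topology is weaker than the Polish topology $J_{1}$. By the Lusin--Souslin theorem (\cite{Ke95}, Theorem 15.1) it has the same Borel sets, and hence each single law is tight. By a theorem of Le Cam (Billingsley~\cite{Bi68}, Appendix III, Theorem 8), every weakly \emph{convergent sequence} of laws is therefore tight, even when (iii) fails.
\end{rem}

\section{Functional limit theorem}\label{S:FLT}

Let $(Z_{i})$ be i.i.d.\ and regularly varying with index $\alpha\in(0,2)$, including the usual tail balance condition. Assume that $Z_{1}$ is symmetric if $\alpha=1$ and centered if $\alpha>1$. Choose $a_{n}$ with $n\mathrm{P}(|Z_{1}|>a_{n})\to1$. Then
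$$U_{n}(t):=\frac{1}{a_{n}}\sum_{1\leq i\leq nt}Z_{i},\qquad t\in\RR,$$
converges in distribution in the $J_{1}$ topology to an $\alpha$--stable L\'{e}vy process $V$, extended by zero to negative times. Let $X_{i}$ be given by (\ref{e:lin}), where the coefficients are not all zero and
\begin{equation}\label{e:summ}
\sum_{j=0}^{\infty}|\varphi_{j}|^{\gamma}<\infty\qquad\text{for some } 0<\gamma<\alpha,\ \gamma\leq1.
\end{equation}
With $\Delta V(s)=V(s)-V(s-)$, define
$$V_{n}(t)=\frac{1}{a_{n}}\sum_{1\leq i\leq nt}X_{i},\qquad W_{n}(t)=0\vee\bigvee_{1\leq i\leq nt}\frac{X_{i}}{a_{n}},\qquad W(t)=\sup_{s\leq t}\,\sup_{j\geq0}\varphi_{j}\Delta V(s).$$
For the classical topologies, the sufficiency in part (i) below goes back to \cite{AvTa92}, \cite{BaKr14} and \cite{Kr18}. By Theorem~\ref{t:class}, the statement now covers all admissible topologies.

\begin{thm}\label{t:FLT}
Under the above assumptions the following hold.
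\begin{itemize}
\item[(i)] Let $\cR$ be a jump rule in $\RR$. Then $V_{n}$ converges in distribution in $\tau_{\cR}$ if and only if
\begin{equation}\label{e:word}
(0,\Phi_{0},\Phi_{1},\dots,\Phi_{q},\beta)\in\cR\qquad\text{for every } q\geq0.
\end{equation}
In that case $(V_{n},W_{n})\dto(\beta V,W)$ in $\tau_{\cR}\times M_{1}$. In particular, $V_{n}$ converges in some admissible topology if and only if (\ref{e:AT}) holds.
\item[(ii)] Suppose that $W$ is not identically zero and that at least two coefficients are nonzero. Then $(V_{n},W_{n})$ converges in no admissible topology on $D^{2}$ in which the maps $x\mapsto Ax$ are continuous for all $2\times2$ matrices $A$.
\end{itemize}
\end{thm}

\begin{proof}
We start with the standard truncation of the filter. Put
$$V_{n,q}(t)=\sum_{j=0}^{q}\varphi_{j}U_{n}(t-j/n).$$
For every $T>0$,
$$\sup_{t\leq T}|V_{n}(t)-V_{n,q}(t)|\leq\frac{1}{a_{n}}\sum_{j=0}^{q}|\varphi_{j}|\sum_{-q<i\leq0}|Z_{i}|+\sum_{j>q}|\varphi_{j}|\,\xi_{n,j},$$
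where each $\xi_{n,j}$ is distributed as $\sup_{t\leq T}|U_{n}(t)|$. The $\gamma$th moments of these suprema are bounded in $n$. Indeed, by Karamata's theorem and the centering assumptions, the quantities
$$ \frac{n}{a_{n}^{2}}\mathrm{E}\bigl(Z_{1}^{2}1_{\{|Z_{1}|\leq a_{n}\}}\bigr),\qquad\frac{n}{a_{n}}\mathrm{E}\bigl(Z_{1}1_{\{|Z_{1}|\leq a_{n}\}}\bigr),\qquad\frac{n}{a_{n}^{\gamma}}\mathrm{E}\bigl(|Z_{1}|^{\gamma}1_{\{|Z_{1}|>a_{n}\}}\bigr)$$
are bounded. One applies Doob's inequality to the centered truncated terms and subadditivity of $|\cdot|^{\gamma}$ to the rest. It follows from (\ref{e:summ}) that the variables
$$ E_{n,q}=\sum_{T=1}^{\infty}2^{-T}\Bigl(1\wedge\sup_{t\leq T}|V_{n}(t)-V_{n,q}(t)|\Bigr)$$
satisfy $\lim_{q}\limsup_{n}\mathrm{E}(E_{n,q})=0$.

The sequence $(U_{n},(E_{n,q})_{q})$ is tight in $(D^{1},J_{1})\times[0,1]^{\NN}$. By Skorohod's representation theorem, every subsequence has a further subsequence along which, using a separate copy of the innovations for each $n$, we have almost surely
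\begin{equation}\label{e:as}
U_{n}\to V \text{ in } J_{1}\qquad\text{and}\qquad\liminf_{q\to\infty}\lim_{n\to\infty}E_{n,q}=0.
\end{equation}
If $V_{n}$ or $(V_{n},W_{n})$ is assumed to converge in distribution in an admissible topology, it is tight by Remark~\ref{r:LeCam}. We then add it as another coordinate, so that it too converges almost surely.

Fix an outcome satisfying (\ref{e:as}) and a time $t$, and write $\Delta=\Delta V(t)$. There are $t_{n}\in n^{-1}\mathbb{Z}$ tending to $t$ such that $U_{n}(s_{n})-V(t-)-\Delta1_{\{s_{n}\geq t_{n}\}}\to0$ whenever $s_{n}\to t$. Put $\sigma_{n}=\lfloor n(s_{n}-t_{n})\rfloor$, and set $\Phi_{\sigma}=\varphi_{\sigma}=0$ for $\sigma<0$ and $\Phi_{\infty}=\beta$. Then $V_{n,q}(s_{n})-\Phi_{q}V(t-)-\Phi_{\sigma_{n}\wedge q}\Delta\to0$ for every $q$, and by (\ref{e:as})
\begin{equation}\label{e:local}
V_{n}(s_{n})-\beta V(t-)-\Phi_{\sigma_{n}}\Delta\to0.
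\end{equation}
So $(V_{n})$ is uniformly bounded on compact sets, its only possible limit is $\beta V$, and its germs at $t$ are exactly the words
$$\bigl(\beta V(t-)+\Phi_{\sigma^{i}}\Delta\bigr)_{i=1}^{k},\qquad -1\leq\sigma^{1}\leq\dots\leq\sigma^{k}\leq\infty.$$
Since $V$ almost surely has jumps, $V_{n}\Rto\beta V$ is equivalent to (\ref{e:word}). This proves the equivalence in (i). The last assertion of (i) follows because $\cM_{2}$ is the largest rule in $\RR$.

Next, $W_{n}(t)=\sup_{s\leq t}\Delta V_{n}(s)$. For $s_{n}\in n^{-1}\mathbb{Z}$ tending to $t$, relation (\ref{e:local}) gives $\Delta V_{n}(s_{n})-\varphi_{\sigma_{n}}\Delta\to0$. Apply this at the jump times of $V$ for a lower bound, and at limit points of the maximizing times for an upper bound. We obtain $W_{n}\to W$ at all continuity points of $V$, and
\begin{equation}\label{e:Wlocal}
W_{n}(t_{n}+s/n)\to W(t-)\vee\max_{0\leq j\leq s}\varphi_{j}\Delta,\qquad s=0,1,2,\dots
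\end{equation}
The functions $W_{n}$ are nondecreasing, so $W_{n}\to W$ in $M_{1}$. This completes the proof of (i).

For (ii), by Remark~\ref{r:matrix} it suffices to exclude convergence in the strong $M_{2}$ topology. Suppose it holds. Changing the signs of both the innovations and the coefficients if necessary, we may assume that $V$ has positive jumps and $\varphi_{+}:=\max_{j}\varphi_{j}>0$. Put $m_{s}=\max_{0\leq j\leq s}\varphi_{j}$, and consider a jump with $\Delta>0$ and $w:=W(t-)/\Delta<\varphi_{+}$. By (\ref{e:local}) and (\ref{e:Wlocal}), the point $(\Phi_{s},(m_{s}-w)\vee0)$ must lie on the segment from the origin to $(\beta,\varphi_{+}-w)$. Hence
$$\Phi_{s}(\varphi_{+}-w)=\beta\bigl((m_{s}-w)\vee0\bigr),\qquad s\geq0.$$
The jumps of $V$ form a Poisson process whose intensity charges every open interval of positive sizes. So each open subinterval of $(0,\varphi_{+})$ contains such a ratio $w$ with positive probability, and the identity holds for a dense set of $w$. It gives $\Phi_{s}=0$ when $m_{s}<\varphi_{+}$, and $\Phi_{s}=\beta$ when $m_{s}=\varphi_{+}$. Thus only one coefficient is nonzero, contrary to the assumption.
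\end{proof}

\begin{rem}
Part (ii) explains why the joint theorem in~\cite{Kr18} uses a topology tied to the coordinate axes. Part (i) shows that its condition (\ref{e:AT}) cannot be weakened by passing to another admissible topology. For a particular filter, however, the topology can be strengthened. For $X_{i}=3Z_{i}-Z_{i-1}+3Z_{i-2}$ the relevant word is $(0,3,2,5)$. It does not belong to $\cM_{1}$, but it belongs to the rule $\cR_{9/4}$ defined by (\ref{e:cross}). Hence $V_{n}$ converges in an admissible topology strictly between $M_{2}$ and $M_{1}$.
\end{rem}

\end{document}
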